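# The critical sky fraction for spectral estimation on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary Gaussian field on the sphere is observed once, on $N$ pixels, through a known but arbitrary mask. Which fraction of the pixels guarantees, wherever they lie, that the power in a needlet band can be estimated consistently? In the model of Faÿ and Guilloux (2008) the answer is $(\log N)^{-1+o(1)}$. Above this fraction a quadratic estimator is consistent for every mask, even far below the Nyquist rate and under strong heteroscedastic noise. Some masks of fraction of order $\sqrt{\log\log N}/\log N$ defeat all estimators. On pixelizations without repeated short distances the threshold drops to $(\log N)^{-2+o(1)}$, and every intermediate exponent occurs. The proofs relate the question to the distance problems of Erdős and Falconer.

## 1. Introduction

Maps of the cosmic microwave background, like most spherical data, have missing pixels and uneven noise. Needlets [16] handle this by localization: one discards the coefficients affected by the mask and averages the squares of the others. Faÿ and Guilloux [8] proved that a weighted average of this kind estimates band powers consistently when frequency and resolution increase together; see also [1, 9].

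Their main condition counts the coefficients that are kept. It bears on the shape of the mask as much as on its size, because a coefficient is kept only if its needlet is almost untouched. Later work also needs structure. Marceca, Romero and Speckbacher [13] obtain minimax rates for a field observed on a fixed domain with piecewise analytic boundary. The theory of [10] for incomplete planar grids is parametric.

We ask whether it is enough to *count pixels*. We know of no earlier treatment of this question, even for a small constant fraction of the sky. Aliasing suggests a negative answer, since the mask may leave only a coarse lattice. The answer is nevertheless positive. The covariance is a function of one variable, sampled at the distances between the remaining pixels, and no arrangement of pixels can make these distances too scarce. We determine the critical fraction up to a factor $(\log N)^{o(1)}$.

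The importance of the set of observed lags is known from alias-free sampling [18], from sparse rulers [5] and, on the sphere, from [13], where a lower bound is built from covariances that agree on the observed distances. Our bad masks adapt the lattice examples of Erdős [6] and Falconer [7]. The sharp exponent for general pixelizations uses the recent solution of Falconer's conjecture [17, 2], in the quantitative form of [3].

Section 2 sets up the model. Section 3 defines the estimator and states the results, which Section 4 illustrates. Open questions are in Section 5 and all proofs are in Section 6.

## 2. Model and settings

### 2.1. Gaussian fields and band powers

Let $\mathbb S$ be the unit sphere, $d$ its geodesic distance, and $P_\ell$ the Legendre polynomials with $P_\ell(1)=1$. The field $X$ is centered and Gaussian, with

$$\mathbf E[X(\xi)X(\xi')]=\sum_{\ell\ge0}\frac{2\ell+1}{4\pi}C_\ell P_\ell(\xi\cdot\xi').$$

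**Assumption 1.** *For fixed $\alpha>2$ and $c_1>1$, the spectrum belongs to the class $\mathcal C$ defined by $c_1^{-1}\le(1+\ell)^{\alpha}C_\ell\le c_1$ for all $\ell$.*

We call a spectrum *smooth* if $C_\ell=\ell^{-\alpha}g(\ell)$ for $\ell\ge1$, with $\sup_{u\ge1}|u^ng^{(n)}(u)|<\infty$ for every $n$. Smooth spectra in $\mathcal C$ satisfy the regularity assumption of [8]. Our positive results hold on all of $\mathcal C$, and our negative results already hold for smooth spectra.

**Assumption 2.** *The window $\mathbf b$ is continuous on $\mathbb R_+$, is not identically zero, and has compact support in $(0,\kappa]$.*

Given $\mathcal B>1$, the parameter at scale $j$ is

$$C^{(j)}=\sum_{\ell\ge0}\frac{2\ell+1}{4\pi}\,\mathbf b^2(\mathcal B^{-j}\ell)\,C_\ell .$$

Put $L_j=\lceil\kappa\mathcal B^j\rceil$ and $\varphi(\omega)=\mathbf b^2(\kappa\omega)$. Then $C^{(j)}$ is of order $L_j^{2-\alpha}$.

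### 2.2. Pixelizations

As in [8], scale $j$ comes with a *pixelization* $(\xi_{j,k},\lambda_{j,k})_{1\le k\le N_j}$. This is a cubature rule exact up to degree $4L_j$, such that $N_j$ is of order $L_j^2$, the weights are of order $L_j^{-2}$, and the separation and covering radius are of order $L_j^{-1}$. The implied constants are arbitrary but independent of $j$. In particular $\log N_j$ is of order $j$.

Lengths on the sphere are measured in pixel units, by $d_j=L_jd$. We identify a small cap with a planar disc through normal coordinates at its center, in the same units. Two auxiliary lengths are

$$S_j=\exp(\log^2j),\qquad T_j=\exp(j/\log j).$$

A set of pixels is *generic* if

$$|d_j(p,q)-d_j(p',q')|\ge S_j^{-7}$$

for any two different pairs $\{p,q\}$, $\{p',q'\}$ of its points whose union has diameter at most $3S_j$.

**Lemma 1.** *Let $\Xi_j\subset\mathbb S$ be possibly empty sets with mutual $d_j$-distances at least 1. For large $j$ there are pixelizations that contain $\Xi_j$ and whose other points form a generic set.*

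### 2.3. Observation model

The data at scale $j$ are

$$Y_{j,k}=W_{j,k}\,[X_j(\xi_{j,k})+\sigma_{j,k}U_{j,k}],\qquad 1\le k\le N_j. \tag{1}$$

The mask $W_{j,k}\in[0,1]$ and the noise levels $\sigma_{j,k}$ are known and deterministic. The $U_{j,k}$ are independent standard Gaussian variables, independent of $X$. The field $X_j$ is obtained by multiplying the component of degree $\ell$ of $X$ by a factor $\mathbf B_{j,\ell}$, equal to 1 for $\ell\le L_j$ and to 0 for $\ell>2L_j$. This is the model of [8], to which we add the condition $|\mathbf B_{j,\ell}|\le1$.

Fix $\beta<1/2$. A set $G_j$ of pixels is *usable* if

$$W_{j,k}\ne0\quad\text{and}\quad\sigma_{j,k}^2\le N_j^{\beta}L_j^{2-\alpha}\qquad\text{for all }k\in G_j .$$

Its *sky fraction* is $f_j=\operatorname{Card}G_j/N_j$. Nothing is assumed outside $G_j$.

### 2.4. Distance sets

For $F\subset\mathbb R^2$, let $\Delta(F)=\{|x-y|:x,y\in F\}$. Closed discs are denoted by $\mathbb D(x,r)$.

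**Proposition 2** ([3, Theorem 1.2], after [17]). *Let $1<s<2$ and $\Lambda\ge1$. If a compact set $F\subset\mathbb D(0,1)$ carries a probability measure $\mu$ with $\mu(\mathbb D(x,r))\le\Lambda r^s$ for all $x$ and $r$, then $\Delta(F)$ has Lebesgue measure at least $c(s,\Lambda)>0$.*

The statement in [3] is normalized by the diameter of $F$, which here lies between $\Lambda^{-1/s}$ and 2. For $s>3/2$ the proposition is classical [7]: the law of $|x-y|$ under $\mu\otimes\mu$ then has a density bounded in terms of $s$ and $\Lambda$.

## 3. Estimation results

### 3.1. The estimator

Fix an integer $m\ge\alpha^2$ and a usable set $G_j$. Call a cap of radius $T_j$ *rich* if the number of points of $G_j$ in it is at least half of the average over all caps of that radius. Let $\mathcal R_j$ be a maximal family of disjoint rich caps.

For a cap of $\mathcal R_j$, let $E\subset\mathbb D(0,T_j)$ be the set of its points of $G_j$. Consider the symmetric matrices $A$ indexed by $E$ such that

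$$\sum_{x,y}|A_{xy}|\le T_j^2,\qquad \sum_yA_{xy}\,p(y)=0\quad\text{for all }x\text{ and all polynomials }p\text{ of degree}<m. \tag{2}$$

The response of $A$ at frequency $\omega$ is $\varphi_A(\omega)=\sum_{x,y}A_{xy}J_0(\omega|x-y|)$, where $J_0$ is the Bessel function. In each cap we choose $A$ to minimize

$$\operatorname{err}(A)=\sup_{0<\omega\le3}\omega^{1-m}\,|\varphi_A(\omega)-\varphi(\omega)|$$

under (2). This is a convex problem on a compact set. The estimator is

$$\widehat C^{(j)}=\frac1{\operatorname{Card}\mathcal R_j}\sum_{\text{caps of }\mathcal R_j}\Big[\sum_{k,k'}A_{kk'}\frac{Y_{j,k}Y_{j,k'}}{W_{j,k}W_{j,k'}}-\sum_kA_{kk}\sigma_{j,k}^2\Big]. \tag{3}$$

The central fact is that the needlet window can be synthesized from any sufficiently large set of pixels.

**Proposition 3.** *Suppose that one of the following holds for all large $j$:*

*i) $f_j\ge j^{-\gamma}$, where $\gamma<1$;*

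*ii) $G_j$ is generic and $f_j\ge j^{-\gamma}$, where $\gamma<2$.*

*Then the minimum of $\operatorname{err}(A)$ under (2) tends to 0, uniformly over rich caps.*

### 3.2. Consistency and its limits

**Theorem 1.** *If the usable sets $G_j$ satisfy i) or ii) of Proposition 3, then*

$$\sup_{\mathcal C}\ \mathbf E\Big(\frac{\widehat C^{(j)}}{C^{(j)}}-1\Big)^2\xrightarrow[j\to\infty]{}0,$$

*uniformly over the masks and noise levels for which this hypothesis holds.*

**Remark.** Proposition 2 with $s\le3/2$, which comes from recent preprints, is needed only in case i) with $\gamma\ge1/2$, and through it for the inequality $\gamma^*\ge1$ below. Everything else uses classical tools.

We say that *estimation is impossible* if, for every sequence of estimators $\widetilde C^{(j)}$ computed from the data (1) at scale $j$, there is a smooth spectrum in $\mathcal C$ for which $\widetilde C^{(j)}/C^{(j)}$ does not tend to 1 in probability.

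**Proposition 4.** *There is $\tau>0$ with the following property. Let $R_j=\lceil4\log L_j\rceil/\tau$. Suppose that for all large $j$ there is a finite set $Z_j\subset(0,\infty)$ such that*

- *$\sum_{z\in Z_j}1/z\le\tau$;*
- *every distance $d_j<R_j$ between two distinct unmasked pixels is within $L_j^{-3/2}$ of $Z_j$.*

*Then estimation is impossible, even without noise.*

**Theorem 2.** *Estimation is impossible in each of the following situations, where $c>0$ is a constant:*

*i) for some pixelizations and some binary masks leaving a fraction $f_j\ge c\sqrt{\log j}/j$, without noise;*

*ii) for all pixelizations and some binary masks leaving a fraction $f_j\ge c/j^2$, without noise;*

*iii) for all pixelizations and all masks, if $\min_k\sigma_{j,k}^2/(N_j^{1/2}L_j^{2-\alpha})\to\infty$.*

Thus none of the three limits $\gamma<1$, $\gamma<2$ and $\beta<1/2$ in Theorem 1 can be raised. Define the *critical exponent* $\gamma^*$ of a sequence of pixelizations as the supremum of the $\gamma$ such that a consistent estimator exists whenever there are usable sets with $f_j\ge j^{-\gamma}$ for large $j$.

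**Corollary 5.** *Always $1\le\gamma^*\le2$. Generic pixelizations have $\gamma^*=2$, and every value in $[1,2]$ is attained.*

## 4. Examples

Consider noiseless masks that leave only isolated pixels, about $D$ pixel units apart, so that $f_j$ is of order $D^{-2}$. As $D\to\infty$, no hole-free region remains on which to compute a needlet coefficient.

- If $D=j^{0.49}$, then (3) is consistent for every such mask.
- If $D=j^{0.51}$, estimation is impossible for the lattice patches of Section 6.4.
- On a generic pixelization, (3) is still consistent for $D=j^{0.99}$.
- If all distances exceed a large multiple of $j$, estimation is always impossible.

Here is the heuristic behind these values. The covariance has about $R$ degrees of freedom on $[0,R]$. A lattice of spacing $D$ has about $(R/D)^2$ distances in that range, so one must go out to $R\approx D^2$ to have enough of them. Interpolating back to short distances amplifies errors by about $e^{R}$, while averaging over the sky gains a power of $N_j$. The two effects balance at $D^2\approx\log N_j$. A generic set already has many distances below a multiple of $D$, and the balance moves to $D\approx\log N_j$.

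## 5. Conclusion

A count of pixels is enough to guarantee consistent spectral estimation, and the critical fraction is a power of $1/\log N_j$ that depends on the pixelization. These are worst-case thresholds: a well-shaped patch may be much smaller, as in [8]. Our estimates take effect only for very large $j$, and we make no claim about the numerical performance of (3).

We do not know whether $\sqrt{\log j}/j$ is the exact order of the worst-case threshold, as Erdős's conjecture on distinct distances [6] suggests. The critical exponents of the grids used in practice also remain to be found.

## 6. Proofs

We drop the index $j$ where possible and take $j$ large. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$. Constants, including the varying $c>0$, never depend on $j$, the mask, the noise levels, the cap or the spectrum, and all $o(1)$ terms are uniform in the same sense. A set is *separated* if its mutual distances are $\gtrsim1$. Put $\omega_\ell=(\ell+\frac12)/L$, and note that

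$$j=S^{o(1)},\qquad S=T^{o(1)},\qquad T=L^{o(1)}.$$

Three standard facts are used repeatedly. First, if $\xi,\xi'$ lie in a cap of radius at most $T$ and have coordinates $x,x'$, then

$$d_j(\xi,\xi')=|x-x'|+O(T^3L^{-2}). \tag{4}$$

Second, uniformly in $\ell$ and in $0\le\theta\le1$,

$$P_\ell(\cos\theta)=J_0\big((\ell+\tfrac12)\theta\big)+O(\theta^2). \tag{5}$$

This follows from Mehler's formula $P_\ell(\cos\theta)=\frac2\pi\int_0^\theta\cos((\ell+\frac12)t)\,(2\cos t-2\cos\theta)^{-1/2}dt$, since $2\cos t-2\cos\theta=(\theta^2-t^2)(1+O(\theta^2))$.

Third, let $p$ be a complex polynomial of bounded degree with a coefficient of modulus at least 1. Suppose that each of its variables ranges over a fixed bounded interval or over the unit circle. Then

$$\operatorname{meas}\{|p|\le\varepsilon\}\lesssim\varepsilon^c . \tag{6}$$

In one variable, factoring $p$ shows that this set is covered by $O(1)$ intervals of length $O(\varepsilon^c)$. The general case follows by Fubini's theorem, one variable at a time.

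### 6.1. Proof of Proposition 3

We may assume $\gamma>0$. The set $E$ is separated and $\operatorname{Card}E\gtrsim j^{-\gamma}T^2$. By pigeonholing, there is $x_0\in\mathbb D(0,T)$ such that $F=E\cap\mathbb D(x_0,S)$ has $\gtrsim j^{-\gamma}S^2$ points.

**Step 1: many short distances.** We claim that, for a constant $\gamma'<1$, there is $R\in[1,j^{\gamma'}]$ such that

$$\Delta(F)\cap[0,2R]\ \text{ contains }\ n=\lceil R\log j\rceil\ \text{ numbers at least }S^{-8}\text{ apart.} \tag{7}$$

In case ii), take $\gamma'\in(\gamma/2,1)$ and $R=j^{\gamma'}$. The disc $\mathbb D(x_0,S)$ is covered by $O(S^2/R^2)=o(\operatorname{Card}F)$ squares of side $R$. Hence at least $\frac12\operatorname{Card}F\ge n$ pairs of points of $F$ have length at most $2R$. Genericity and (4) give (7).

In case i), we localize to a densest disc as in [3], and thicken the points as in [2, Section 13]; see also [11]. Choose $s\in(1,2)$ and $\gamma'<1$ with $\gamma'(2-s)>\gamma$. If $\gamma<1/2$, one can take $s>3/2$. Among the discs of radius $r\in[1,j^{\gamma'}]$, take one that maximizes $r^{-s}\operatorname{Card}(F\cap\mathbb D(x,r))$. Let $R$ be its radius and $F_0$ its intersection with $F$, and write the maximum as $\delta^{-s}$. Pigeonholing at $r=j^{\gamma'}$ and separation give

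$$j^{\gamma'(2-s)-\gamma}\lesssim\delta^{-s}\lesssim j .$$

Let $\mu$ be the uniform probability on the union of the $(R/\delta)^s$ disjoint discs $\mathbb D(x,\delta)$, $x\in F_0$. For every $y$,

$$\mu(\mathbb D(y,r))\lesssim(\delta/R)^s\times\begin{cases}(r/\delta)^2,& r\le\delta,\\ 1,&\delta\le r\le1\quad\text{(separation)},\\ (r/\delta)^s,&1\le r\le R\quad\text{(maximality)}.\end{cases}$$

So $\mu(\mathbb D(y,r))\lesssim(r/R)^s$ for all $r$. By Proposition 2 and scaling, the $2\delta$-neighborhood of $\Delta(F_0)$ has measure $\gtrsim R$. Therefore $\Delta(F_0)$ contains $\gtrsim R/\delta\gtrsim Rj^c$ numbers at least $\delta$ apart. Since $\delta\ge S^{-8}$, this proves (7).

**Step 2: increments.** The large low-frequency part of the field is removed by generalized increments in the sense of Matheron [14]. Let $E'=E\setminus\mathbb D(x_0,\sqrt T)$. Every polynomial $p$ of degree less than $m$ satisfies

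$$\sup_{\mathbb D(0,2T)}|p|\le j^{O(1)}\max_{E'}|p| . \tag{8}$$

Indeed, if the left side equals 1, then $|\nabla p|\lesssim1/T$ on that disc. Thus $|p|\le\max_{E'}|p|+O(1/T)$ on the 1-neighborhood of $E'$, whose area is $\gtrsim j^{-2}T^2$. Applying (6) to $p(T\cdot)$ gives (8).

Choose $m(m+1)/2$ points $u_i\in E'$ that maximize the modulus of the interpolation determinant for these polynomials. The maximum is nonzero by (8). By Cramer's rule, the corresponding Lagrange polynomials $p_i$ are bounded by 1 on $E'$. Hence $\sum_i|p_i|\le S$ on $\mathbb D(0,2T)$. For $x\in F$, the vector

$$a_x=\mathbf 1_{\{x\}}-\sum_ip_i(x)\mathbf 1_{\{u_i\}}\in\mathbb R^E$$

annihilates all polynomials of degree less than $m$ and has $\ell^1$ norm at most $1+S$.

For a finitely supported signed measure $\nu$ on $(0,3]$, define

$$\|\nu\|=\int\omega^{m-1}d|\nu|,\qquad K(r)=\int J_0(\omega r)\,d\nu(\omega),\qquad\nu[x,y]=\sum_{u,v\in E}a_x(u)a_y(v)K(|u-v|).$$

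Steps 3 and 4 show that, for some $\varepsilon_j\to0$,

$$\|\nu\|\le1\ \text{ and }\ \max_{x,y\in F}|\nu[x,y]|\le1/T\quad\Longrightarrow\quad\Big|\int\varphi\,d\nu\Big|\le\varepsilon_j . \tag{9}$$

**Step 3: $K$ is nearly a polynomial on $\Delta(F)$.** Let $\nu$ satisfy the hypotheses of (9). All derivatives of $J_0$ are bounded by 1, so

$$\sup|K^{(i)}|\le3^i\qquad(i\ge m). \tag{10}$$

Each partial derivative of $x\mapsto J_0(|x|)$ is the Fourier transform of a smooth density on the circle, hence is $O(|x|^{-1/2})$. The derivatives of order $m$ of $x\mapsto K(|x|)$ are therefore $\lesssim|x|^{-1/2}\int\omega^{m-1/2}d|\nu|\lesssim|x|^{-1/2}$. By Taylor's formula, on $\mathbb D(x_0,S)$ each function $K(|\cdot-u_i|)$ is within $O(S^mT^{-1/4})$ of a polynomial of degree less than $m$. Insert this in the identity

$$K(|x-y|)=\nu[x,y]+\sum_ip_i(x)K(|y-u_i|)+\sum_ip_i(y)K(|x-u_i|)-\sum_{i,i'}p_i(x)p_{i'}(y)K(|u_i-u_{i'}|).$$

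We obtain a polynomial $Q(x,y)$ of degree at most $2m$ with $|K(|x-y|)-Q(x,y)|\le T^{-1/5}$ on $F\times F$.

Let $\Pi$ be the Taylor polynomial of $K$ at 0 of degree less than $i_0=\lceil50S\rceil$. By (10), $|K-\Pi|\le(6eS/i_0)^{i_0}\le e^{-50S}\le1/T$ on $[0,2S]$.

A priori $Q$ is not a function of $|x-y|$. The next lemma, proved at the end of the section, removes this difficulty.

**Lemma 6.** *Let $F$ be a separated subset of a disc of radius $S$, with $\operatorname{Card}F\gtrsim j^{-2}S^2$. Let $\Pi$ and $Q$ be real polynomials on $\mathbb R$ and $\mathbb R^2\times\mathbb R^2$, of degrees at most $50S$ and $2m$. If $|\Pi(|x-y|)-Q(x,y)|\le\eta$ on $F\times F$, then there is a polynomial $q$ of degree at most $2m$ such that $|\Pi-q|\le S\eta$ on $\Delta(F)$.*

Taking $\eta=2T^{-1/5}$, we find that $g=K-q$ satisfies $|g|\le T^{-1/6}$ on $\Delta(F)$.

**Step 4: interpolation.** Interpolate $g$ at the $n>2m$ nodes given by (7). Lagrange's formula with remainder and (10) yield

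$$\sup_{[0,2R]}|g|\le n\,(2RS^8)^n\,T^{-1/6}+\frac{(6R)^n}{n!}.$$

The logarithm of $n(2RS^8)^n$ is $O(j^{\gamma'}\log^3j)=o(\log T)$, and the last term is at most $(6e/\log j)^n$. Hence $g=o(1)$ on $[0,2]$.

Fix $i>2m$. Comparing $g^{(i)}(0)$ with a finite difference of step $h\le2/i$ gives

$$|K^{(i)}(0)|=|g^{(i)}(0)|\le(2/h)^i\sup_{[0,2]}|g|+i\,3^{i+1}h .$$

As $h$ is arbitrary, $K^{(i)}(0)=o(1)$. Now $K^{(i)}(0)=J_0^{(i)}(0)\int\omega^id\nu$, and $J_0^{(i)}(0)\ne0$ for even $i$. So every fixed even moment of $\nu$ of order at least $2m+2$ is $o(1)$.

The function $\varphi$ vanishes near 0. Given $\varepsilon>0$, Weierstrass's theorem therefore provides a polynomial $p$ with $|\varphi(\omega)-\omega^{2m+2}p(\omega^2)|\le\varepsilon\omega^{2m+2}$ on $(0,3]$. Then $|\int\varphi\,d\nu|\le3^{m+3}\varepsilon+o(1)$, which proves (9).

**Step 5: duality.** We finish with the usual argument of optimal recovery (see [4]). Since $|\int\varphi\,d\nu|\lesssim\|\nu\|$ for every $\nu$, (9) and homogeneity give

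$$\Big|\int\varphi\,d\nu\Big|\le\varepsilon_j\|\nu\|+O(T)\max_{x,y\in F}|\nu[x,y]|\qquad\text{for all }\nu .$$

Apply the Hahn–Banach theorem on the graph of the linear map $\nu\mapsto(\nu[x,y])_{x,y}$. It gives numbers $w_{xy}$ with $\sum|w_{xy}|\lesssim T$ such that

$$\Big|\int\varphi\,d\nu-\sum_{x,y}w_{xy}\,\nu[x,y]\Big|\le\varepsilon_j\|\nu\|\qquad\text{for all }\nu .$$

Let $A$ be the symmetric part of $\sum w_{xy}a_xa_y^{\top}$. It satisfies (2), because $T(1+S)^2=o(T^2)$. Taking Dirac masses for $\nu$ gives $\operatorname{err}(A)\le\varepsilon_j$. ∎

### 6.2. Proof of Theorem 1

A cap of radius $T$ contains $O(T^2)$ pixels, and on average $\gtrsim fT^2$ points of $G$. The centers of rich caps therefore fill a fraction $\gtrsim f$ of the sphere. They are covered by the doubles of the caps of $\mathcal R$, so

$$\operatorname{Card}\mathcal R\gtrsim fN/T^2=N^{1-o(1)}. \tag{11}$$

Let $\ell_0=L^{1-1/(2\alpha)}$. Write $L^{\alpha/2-1}X_j=V+V'$, where $V$ contains the degrees $\ell>\ell_0$ and $V'$ the others. Let $\widehat\vartheta$ be the value that $L^{\alpha-2}\widehat C$ would take if $V'$ were absent. It is a quadratic form, minus a constant, in the variables

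$$v_k=V(\xi_k)+L^{\alpha/2-1}\sigma_kU_k,\qquad k\in G .$$

**Variance of $\widehat\vartheta$.** The cubature formula gives $\sum_k|h(\xi_k)|^2\lesssim L^2\int_{\mathbb S}|h|^2$ for spherical polynomials $h$ of degree at most $2L$. The harmonic coefficients of $V$ have variances $\lesssim L^{\alpha-2}\ell_0^{-\alpha}=L^{-3/2}$. Thus the covariance matrix of $(V(\xi_k))_k$ has operator norm $\lesssim L^{1/2}$, and the covariance matrix $\Sigma$ of $v$ satisfies $\|\Sigma\|\lesssim N^{1/4}+N^\beta$.

The matrix of the quadratic form is block diagonal. By (2), its squared Hilbert–Schmidt norm is at most $T^4/\operatorname{Card}\mathcal R$. With (11),

$$\mathbf{Var}\,\widehat\vartheta\le\frac{2\|\Sigma\|^2T^4}{\operatorname{Card}\mathcal R}\le(N^{1/2}+N^{2\beta})N^{-1+o(1)}\to0 .$$

**Bias of $\widehat\vartheta$.** The covariance of $V$ is $\sum_\ell\nu_\ell P_\ell(\xi\cdot\xi')$, where

$$\nu_\ell=L^{\alpha-2}\frac{2\ell+1}{4\pi}\mathbf B_\ell^2C_\ell\lesssim L^{-1}\omega_\ell^{1-\alpha},\qquad\ell_0<\ell\le2L .$$

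Let $\nu$ put mass $\nu_\ell$ at $\omega_\ell$. Then $\|\nu\|\lesssim1$, and the total mass of $\nu$ is $\mathbf{Var}\,V(\xi)\lesssim L^{1/2}$. The mean contribution of the noise is subtracted exactly in (3). By (2), (4) and (5), the expectation of the term of one cap is

$$\int\varphi_A\,d\nu+O(T^5L^{-3/2}).$$

By Proposition 3 this equals $\int\varphi\,d\nu+o(1)$. Finally $\int\varphi\,d\nu=L^{\alpha-2}C^{(j)}+o(1)$, because $\mathbf b$ is uniformly continuous and vanishes near 0, and $\mathbf B_\ell=1$ wherever $\mathbf b(\mathcal B^{-j}\ell)\ne0$.

**Effect of $V'$.** Along a great circle, $V'$ is a stationary trigonometric polynomial of degree at most $\ell_0$ and variance $\lesssim L^{\alpha-2}$. Its $m$-th derivative thus has standard deviation $\lesssim\ell_0^mL^{\alpha/2-1}$. In a cap, Taylor's formula along rays from the center writes $V'$ as a polynomial of degree less than $m$ in the coordinates, plus a Gaussian remainder $\varrho_x$. Since $m\ge\alpha^2$, the standard deviation of $\varrho_x$ is

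$$\lesssim(T\ell_0/L)^mL^{\alpha/2-1}\le T^m/L .$$

The matrix $A$ annihilates the polynomial. Restoring $V'$ therefore changes the term of the cap by $\sum A_{xy}(2v_x\varrho_y+\varrho_x\varrho_y)$. The $v_x$ are Gaussian with standard deviation at most $\|\Sigma\|^{1/2}\lesssim L^{1/2}$, so this change has $\mathbb L^2$ norm at most $L^{-1/2+o(1)}$. The same bound holds for its average over the caps.

The three estimates and $L^{\alpha-2}C^{(j)}\gtrsim1$ prove the theorem. ∎

### 6.3. Proof of Proposition 4

For a smooth function $H$ supported in a fixed compact interval $I\subset(0,1)$, put

$$\widehat H(r)=\int_0^\infty H(\omega)J_0(\omega r)\,\omega\,d\omega,\qquad\Gamma_H(r)=\frac1{2\pi L}\sum_\ell\omega_\ell H(\omega_\ell)P_\ell(\cos(r/L)).$$

Adding $L^{-\alpha}H(\omega_\ell)$ to $C_\ell$ adds $\Gamma_H(d_j(\xi,\xi'))$ to the covariance of $L^{\alpha/2-1}X_j$. The localization theorem of [16, Section 3] states that, for every $i$,

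$$|\Gamma_H(r)|\lesssim(1+r)^{-i}\qquad(0\le r\le\pi L). \tag{12}$$

Also, (5) and the error bound for the midpoint rule give

$$\Gamma_H(r)=\widehat H(r)/2\pi+O(L^{-3/2})\qquad(0\le r\le L^{1/4}). \tag{13}$$

The constants depend only on $i$, $I$ and bounds on finitely many derivatives of $H$.

**An invisible perturbation.** Since $\varphi$ is not constant on $(0,1)$, there is $H_*\in C_c^\infty((0,1))$ with

$$\widehat H_*(0)=\int H_*\,\omega\,d\omega=0,\qquad\int\varphi H_*\,\omega\,d\omega=2 .$$

Take $I$ with the support of $H_*$ in its interior. With $n=\lceil4\log L\rceil$ and $R=n/\tau$, define

$$M(r)=\Big(\frac{\sin(er/R)}{er/R}\Big)^{n}\prod_{z\in Z}\cos\frac{\pi r}{2z}.$$

This is the characteristic function of a symmetric probability measure supported in $[-5\tau,5\tau]$, because $e+\pi/2<5$. Hence $M(0)=1$, $|M|\le1$ and $|M'|\le5\tau$. Moreover $M=0$ on $Z$, and $|M(r)|\le L^{-4}$ for $r\ge R$.

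Define $H_j$ by $\widehat H_j=M\widehat H_*$, that is,

$$H_j(\omega)=\int_0^\infty M(r)\widehat H_*(r)J_0(\omega r)\,r\,dr .$$

As $\widehat H_*$ decreases rapidly, each derivative of $H_j$ is bounded uniformly in $j$, and $\sup|H_j-H_*|\lesssim\tau$. The planar Fourier transform of $x\mapsto\cos(t|x|)$ is supported in $\mathbb D(0,|t|)$, by finite speed of propagation for the wave equation. So $H_j$ is supported within $5\tau$ of the support of $H_*$. For small $\tau$ we conclude that $H_j$ is supported in $I$ and that $\int\varphi H_j\,\omega\,d\omega\ge1$.

Let $\Gamma$ be the matrix $(\Gamma_{H_j}(d_j(\xi_k,\xi_{k'})))$ indexed by the unmasked pixels. The function $\widehat H_j$ has a bounded derivative, vanishes on $Z\cup\{0\}$, and is $O(L^{-4})$ beyond $R$. By the hypothesis and (13), the entries at distance at most $L^{1/4}$ are $O(L^{-3/2})$, and there are $O(L^{5/2})$ of them. By (12), the other $O(L^4)$ entries are $O(L^{-3})$. Therefore

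$$\|\Gamma\|_{\mathrm{HS}}^2\lesssim L^{-1/2}. \tag{14}$$

**A lower bound on the covariance.** Fix a nonzero smooth $H\ge0$ supported in $I$, so small that $L^{-\alpha}H(\omega_\ell)\le C_\ell$ for all spectra in $\mathcal C$. The covariance matrix of the normalized data $L^{\alpha/2-1}Y_k/W_k$ then dominates the matrix of $\Gamma_H$ as a quadratic form. The diagonal of the latter is $\gtrsim1$ by (13). Unmasked pixels are at least $1/(2\tau)$ apart, so by (12) its off-diagonal absolute row sums are $O(\tau^3)$. For small $\tau$, the eigenvalues of the covariance matrix are thus at least some $\lambda\gtrsim1$.

**End of the proof.** For $\epsilon\in\{0,1\}^{\mathbb N}$, set

$$C_\ell^\epsilon=(1+\ell)^{-\alpha}+a\sum_{j\ge j_0}\epsilon_jL_j^{-\alpha}H_j\Big(\frac{\ell+1/2}{L_j}\Big).$$

The supports of the terms have bounded overlap. For $j_0$ large and $a>0$ small, all these spectra are therefore smooth and belong to $\mathcal C$.

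Switching $\epsilon_j$ from 0 to 1 increases $C^{(j)}$ by at least $cC^{(j)}$. It changes the covariance matrix of the normalized data from $\Sigma_0$ to $\Sigma_1=\Sigma_0+a\Gamma$. The sum of the two Kullback–Leibler divergences between the corresponding laws is

$$\frac{a^2}2\operatorname{tr}(\Gamma\Sigma_0^{-1}\Gamma\Sigma_1^{-1})\le\frac{a^2\|\Gamma\|^2_{\mathrm{HS}}}{2\lambda^2}. \tag{15}$$

By (14) and Pinsker's inequality, their total variation distance tends to 0, uniformly in the other coordinates of $\epsilon$.

For a small $c'>0$, the events $\{|\widetilde C^{(j)}/C^{(j)}-1|<c'\}$ corresponding to the two values of $\epsilon_j$ are disjoint. If the coordinates of $\epsilon$ are independent and uniform, the average over $\epsilon$ of $\mathbf P_\epsilon(|\widetilde C^{(j)}/C^{(j)}-1|\ge c')$ is thus at least $\frac12-o(1)$. By dominated convergence, this probability cannot tend to 0 for every $\epsilon$. ∎

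### 6.4. Proof of Theorem 2 and Corollary 5

Let $R$ be as in Proposition 4; it is of order $j$.

**Part i).** Choose $\gtrsim L^2/R^2$ centers at least $3R$ apart. Around each, place the patch $D\mathbb Z^2\cap\mathbb D(0,R)$, where $D^2=c_2R/\sqrt{\log R}$. The union $\Xi$ has $\gtrsim L^2\sqrt{\log j}/j$ points. Extend it to a pixelization by Lemma 1, and mask all the added points.

Different patches are at least $R$ apart. By (4), the distances inside a patch are within $L^{-3/2}$ of

$$Z=\{D\sqrt n:\ 1\le n\le4R^2/D^2,\ n\text{ a sum of two squares}\}.$$

Landau's theorem [12] states that $O(x/\sqrt{\log x})$ integers up to $x$ are sums of two squares. Partial summation gives

$$\sum_{z\in Z}\frac1z\lesssim\frac{R}{D^2\sqrt{\log(R/D)}}\lesssim\frac1{c_2}.$$

For a large constant $c_2$, Proposition 4 applies.

**Part ii).** Keep a maximal set of pixels at least $R$ apart. It has $\gtrsim N/R^2$ points, and Proposition 4 applies with $Z=\emptyset$.

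**Part iii).** Repeat the end of Section 6.3 with $H_j=H_*$. Now (12) gives $\|\Gamma\|_{\mathrm{HS}}^2\lesssim N$, and the noise allows $\lambda=L^{\alpha-2}\min_k\sigma_k^2$. So (15) again tends to 0. ∎

**The corollary.** The first two assertions follow from Theorem 1 and part ii). Given $\gamma_0\in[1,2]$, take a subset $\Xi'\subset\Xi$ with $\lceil L^2j^{-\gamma_0}\rceil$ points, and apply Lemma 1 to $\Xi'$. Proposition 4 applies to the mask that leaves only $\Xi'$, so $\gamma^*\le\gamma_0$.

Conversely, let $G$ be usable with fraction at least $j^{-\gamma}$, where $\gamma<\gamma_0$. Then $G\setminus\Xi'$ is generic and has fraction at least $j^{-\gamma}/2$. Case ii) of Theorem 1 applies to it, so $\gamma^*=\gamma_0$. ∎

### 6.5. Proof of Lemma 1

Fix a small $\varepsilon>0$ and extend $\Xi$ to a maximal set of points at least $\varepsilon$ apart. Move the new points one after another, each by at most $\varepsilon/4$, so that the set of points already moved stays generic.

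To see that this is possible, note that placing a point $\xi$ involves only $O(S^2)$ earlier points. There are two kinds of forbidden positions.

- The condition $|d_j(\xi,p)-d_j(p',q')|<S^{-7}$ defines an annulus of width $2S^{-7}$. There are $O(S^6)$ of these.
- The condition $|d_j(\xi,p)-d_j(\xi,q)|<S^{-7}$ implies $|\xi\cdot(p-q)|\lesssim S^{-6}L^{-2}$. As $|p-q|\gtrsim1/L$, it places $\xi$ within $O(S^{-6})$ of a great circle. There are $O(S^4)$ of these.

The forbidden part of the allowed cap has area $O(1/S)$ in pixel units, so a position is available.

The final set has separation at least $\varepsilon/2$ and covering radius at most $2\varepsilon$. We use the positive cubature theorem ([15], [16, Section 4]): a set whose geodesic covering radius is a sufficiently small multiple of $1/n$, and whose separation is of the same order, carries a cubature rule exact up to degree $n$ with weights of order $n^{-2}$. Taking $n=4L$ completes the proof. ∎

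### 6.6. Proof of Lemma 6

Center the disc at 0. Put $\rho=S^{-1/6}$, and tile the plane by squares of side $h=\rho S$.

**Thin annuli.** For $1\le r\le2S$ and any two squares $O,O'$, we claim that

$$\operatorname{Card}\{(x,y)\in(F\cap O)\times(F\cap O'):\ ||x-y|-r|\le\rho\}\lesssim\rho h^3 . \tag{16}$$

We follow Falconer's Fourier argument [7]. Let $\chi=\rho^{-2}\sum_{x\in F\cap O}\mathbf 1_{\mathbb D(x,3\rho)}$, define $\chi'$ likewise from $O'$, and let $\varsigma$ be arc length on the circle $\{|z|=r\}$. If $(x,y)$ is counted in (16) and $|x'-x|\le\rho$, the circle of radius $r$ about $x'$ meets $\mathbb D(y,3\rho)$ in length at least $2\rho$. The left side of (16) is therefore $\lesssim\rho\langle\chi,\varsigma*\chi'\rangle$.

Let $\psi$ be the uniform probability density on the unit disc. The function $\varsigma*\psi$ is $O(1)$ and is supported in $\{||z|-r|\le1\}$. An annulus of bounded width contains $O(h)$ points of $F\cap O'$, so $\langle\chi,\varsigma*\psi*\chi'\rangle\lesssim h^3$. The Fourier transform of $\varsigma-\varsigma*\psi$ at $\zeta$ has modulus $\lesssim r^{1/2}|\zeta|^{-1/2}\min(1,|\zeta|)\lesssim S^{1/2}$. Also $\|\chi\|_2,\|\chi'\|_2\lesssim h/\rho$. By Plancherel's theorem, this second part contributes $O(S^{1/2}h^2/\rho^2)=O(h^3)$. This proves (16).

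**Normalization.** With $e_\theta=(\cos\theta,\sin\theta)$, expand

$$Q(Sz,Sz+Ste_\theta)=\sum_{\mathbf n\in\mathbb N^2,\ l\in\mathbb Z}c_{\mathbf n,l}(t)\,z^{\mathbf n}e^{\mathrm il\theta}.$$

The $c_{\mathbf n,l}$ are polynomials of degree at most $2m$, and $c_{0,0}$ is real and even. Put $q(r)=c_{0,0}(r/S)$. Then $q(|x-y|)$ is a polynomial in $(x,y)$. Subtracting it from $Q$, and $q$ from $\Pi$, we may assume that $c_{0,0}=0$. We must then show that $|\Pi|\le S\eta$ on $\Delta(F)$.

Let $\|Q\|$ be the largest modulus of a coefficient of the $c_{\mathbf n,l}$. By equivalence of norms in finite dimension, $|Q|\lesssim\|Q\|$ and $|\nabla Q|\lesssim\|Q\|/S$ on $\mathbb D(0,10S)^2$. If $\|Q\|\le\eta/\rho$, the conclusion follows. Otherwise we rescale so that $\|Q\|=1$ and $\eta\le\rho$. We reach a contradiction by counting the pairs of $F\times F$.

**Counting.** Choose a polynomial $c_*=c_{\mathbf n,l}$ with a coefficient of modulus 1; necessarily $(\mathbf n,l)\ne(0,0)$. Call $r\in[0,2S]$ *exceptional* if $r\le1$ or $|c_*(r/S)|\le\rho^{1/2}$. The exceptional set is covered by $O(1)$ intervals of length $O(S\rho^c)$. By separation, $O(S^4\rho^c)$ pairs have an exceptional distance.

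On $\Delta(F)$ we have $|\Pi|\le c_3$ for a constant $c_3$. The polynomial $\Pi$ has $O(S)$ intervals of monotonicity. Hence $\{r\in[0,2S]:|\Pi(r)|\le c_3\}$ splits into $O(S/\rho)$ intervals $J$ of length at most $\rho$, on each of which $\Pi$ varies by at most $\rho$.

Fix such an interval $J$ containing a non-exceptional $r$. Every pair of $F\times F$ with distance in $J$ satisfies

$$||x-y|-r|\le\rho,\qquad|Q(x,y)-\Pi(r)|\le2\rho .$$

Suppose that $O\times O'$ contains such a pair. By the gradient bound, every point $(x,x+r'e_\theta)$ of $O\times O'$ then satisfies

$$|r'-r|\lesssim h,\qquad|Q(x,x+re_\theta)-\Pi(r)|\lesssim\rho . \tag{17}$$

As a polynomial in $x/S$ and $e^{\pm\mathrm i\theta}$, the function $Q(x,x+re_\theta)-\Pi(r)$ has the coefficient $c_*(r/S)$, whose modulus exceeds $\rho^{1/2}$. By (6) and polar coordinates, the set defined by (17) and $|x|\le2S$ has volume $\lesssim S^3h\rho^c$. It therefore contains $O(S^3h^{-3}\rho^c)$ products $O\times O'$. By (16), $O(S^3\rho^{1+c})$ pairs have their distance in $J$.

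Summing over the intervals $J$ and adding the exceptional pairs gives

$$j^{-4}S^4\lesssim(\operatorname{Card}F)^2\lesssim S^4\rho^c=S^{4-c/6}.$$

This is false for large $j$, since $j=S^{o(1)}$. ∎
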